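# WHEN CAN A SELECTED THRESHOLD VALIDATE A TIME VARYING PARETO TAIL?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Oracle inequalities for adaptively fitted Pareto tails measure the fit above an unknown oracle threshold, whereas the model is used above the selected threshold. We determine the accuracy attainable there, in Kullback-Leibler divergence and in total variation. The observations are independent, equally spaced, and follow a time varying Hall model with second order parameter $\rho$. The local shape of the density is $\beta$-Hölder in time, and the remainder has $s\ge 0$ derivatives in $\log x$ which decay as fast as the remainder itself. We obtain, up to constants, the minimax trade-off between the error of the fit and the height of the threshold selected on Pareto data. Consequently, the oracle threshold and the oracle rate can be matched together, up to logarithms, over an interval of values of $\rho$ if and only if $\rho\le 2s$ throughout the interval. A multiscale $\chi^2$ procedure achieves this when the other parameters of the class are known. For every $s<2\rho$, we also construct a fixed distribution on which the sequential procedure of Durrieu, Grama, Pham and Tricot misses the oracle rate at its selected threshold by a power of the sample size.

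## 1. INTRODUCTION

A system that monitors extreme events reports, at each time $t$, a threshold $\widehat\tau$ and a parameter $\widehat\theta$. The user is told that observations above $\widehat\tau$ follow a Pareto law with parameter $\widehat\theta$. A low threshold makes this statement more useful and harder to justify. Goodness-of-fit arguments are a common way to choose it; see Belzile and Davison (2026) for a review and Drees et al. (2020) for the analysis of a minimum distance rule.

Much is known about the accuracy of $\widehat\theta$ as an estimator of the tail index. For identically distributed data, the optimal rate is due to Hall and Welsh (1984), and adaptation is studied by Drees and Kaufmann (1998), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025). Carpentier and Kim (2014) relate adaptive confidence intervals for the index to testing the second order parameter. Varying indices are treated by Gardes and Girard (2008), de Haan and Zhou (2021) and Li and Peng (2026).

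The closest results on the fitted distribution are those of Grama and Spokoiny (2008) and their time varying extension by Durrieu, Grama, Pham and Tricot (2013), cited below as DGPT. In DGPT, a sequential procedure called MLMP selects a threshold below the oracle threshold $\tau_n$. Their Theorem 4.4 bounds the Kullback-Leibler error of the fit *above $\tau_n$*. Their concluding section regards the sequential tests as validating the fit *above $\widehat\tau$*. This raises the question of whether $\tau_n$ can be replaced by $\widehat\tau$ in that theorem, for MLMP or for any other rule. We know of no earlier minimax result for this loss.

The answer depends on a quantity that plays no part in the results of DGPT, the smoothness $s$ of the Hall remainder in $\log x$. Consider, in the model of Section 2, rules that select a bounded threshold on Pareto data.

- If $s<\rho/2$, no such rule attains the oracle rate uniformly. The best rate is obtained by replacing $\rho$ with $2s$.
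- If $s\ge\rho/2$, the oracle rate is attainable, and not knowing $\rho$ costs at most a power of $\log\log n$.
- If $s<2\rho$, MLMP loses a power of $n$ on a fixed distribution. Thus for $\rho/2\le s<2\rho$ validation is possible, but MLMP does not provide it.

The Hall model of DGPT imposes no such smoothness and falls under the first case.

The random sign perturbations and $\chi^2$ tests that we use come from Ingster (1987). The factor 2 has the same origin as in the theory of adaptive confidence balls (Robins and van der Vaart, 2006). We also use the selection method of Lepski (1990) and the median device of Nemirovsky and Yudin (1983). The difficulty specific to our problem is that the rule chooses the region on which it is judged, so one alternative must defeat all low thresholds at once.

Section 2 gives the model. Section 3 states the minimax trade-off. Section 4 treats adaptation and MLMP, and Section 5 discusses the scope of the results. The proofs are in Section 6.

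## 2. MODEL AND LOSS

We observe independent variables $X_{t_1},\dots,X_{t_n}$, where $t_i=i/n$ and $X_{t_i}$ has distribution function $F_{t_i}$ on $[1,\infty)$. For $x\ge\tau\ge1$, write
$$F_{t,\tau}(x)=1-\frac{1-F_t(x)}{1-F_t(\tau)},\qquad G_{\tau,\theta}(x)=1-(x/\tau)^{-1/\theta}.$$
Set $Y_i=\log X_{t_i}$. Under $F_t$, the logarithm of an observation has density
$$p_t(y)=\frac{c_t}{\gamma_t}e^{-y/\gamma_t}\bigl(1+g_t(y)\bigr),\qquad y\ge0. \tag{2.1}$$

Let $\|g\|_{s,y}$ be the Hölder norm of order $s$ on $[y,y+1]$. For $s=d+\alpha$, with $d\geq 0$ an integer and $0<\alpha\le1$, this is the largest supremum norm of $g,\dots,g^{(d)}$ plus the $\alpha$-Hölder seminorm of $g^{(d)}$. For $s=0$ it is the supremum norm.

Fix $A,L>0$, $0<\beta\le1$ and $0<\gamma_{\min}<\gamma_{\max}$. For $\rho>0$ and $s\ge0$, let $\mathcal H(\rho,s)$ be the set of families (2.1) with $\gamma_t\in[\gamma_{\min},\gamma_{\max}]$ and $g_t\ge-1/2$ that satisfy two conditions.

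**H1.** For all $t$ and all $y\ge0$, $\ \|g_t\|_{s,y}\le Ae^{-\rho y/\gamma_t}$.

**H2.** For all $t,t'$ and all $0\le y\le y'\le y+1$,
$$\left|\log\frac{p_t(y')}{p_t(y)}-\log\frac{p_{t'}(y')}{p_{t'}(y)}\right|\le L|t-t'|^\beta .$$

Normalization gives $1/(1+A)\le c_t\le2$. Taking $y'=y+1\to\infty$ in H2 gives
$$|1/\gamma_t-1/\gamma_{t'}|\le L|t-t'|^\beta. \tag{2.2}$$
Hence $\mathcal H(\rho,s)$ is contained in a time varying Hall model in the sense of DGPT. Some condition like H2 is needed for neighbouring observations to carry information on $g_t$.

We write $\mathbb P_\gamma$ for the law of an i.i.d. sample from $G_{1,\gamma}$, with $\gamma\in[\gamma_{\min},\gamma_{\max}]$. This constant family belongs to every $\mathcal H(\rho,s)$.

Fix $t\in[0,1]$. A *rule* is a pair of statistics $\widehat\tau\ge1$, $\widehat\theta>0$. Its Kullback-Leibler and total variation losses are
$$\widehat{\mathcal K}=\mathcal K\bigl(F_{t,\widehat\tau},G_{\widehat\tau,\widehat\theta}\bigr),\qquad \widehat{\mathcal V}=\mathrm{TV}\bigl(F_{t,\widehat\tau},G_{\widehat\tau,\widehat\theta}\bigr).$$
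By Pinsker's inequality, $2\widehat{\mathcal V}^2\le\widehat{\mathcal K}$. We prove lower bounds for $\widehat{\mathcal V}$ and upper bounds for $\widehat{\mathcal K}$, so that each applies to both losses.

The *level* of a threshold $\tau$ is $v=\gamma_t^{-1}\log\tau$. Such a threshold is exceeded with probability of order $e^{-v}$. Put
$$\nu=2+\frac1\beta,\qquad v_n=\frac{\log n}{1+\nu\rho},\qquad \tau_n=e^{\gamma_tv_n},\qquad \varepsilon_n=e^{-\rho v_n}=n^{-\frac{\beta}{1+\beta(2+1/\rho)}} .$$
With $n/\log n$ in place of $n$, the last two quantities are the oracle threshold and the rate of DGPT.

## 3. ASYMPTOTIC PROPERTIES

**3.1. Main results.** For $0\le v\le v_n$, define
$$R_n(v)=\varepsilon_n\exp\left\{\frac{(\rho-2s)_+}{1+2s\nu}\,(v_n-v)\right\}. \tag{3.1}$$
The next two theorems show that this is the minimax error among rules that descend to level $v$ on Pareto data.

**Theorem 3.1.** *Let $\rho>0$ and $s\ge0$. There is $c>0$ such that the following statements hold for all large $n$.*

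*(i) Every rule satisfies $\ \sup_{\mathcal H(\rho,s)}\mathbb P(\widehat{\mathcal V}\ge c\,\varepsilon_n)\ge1/3$.*

*(ii) Let $0\le v\le v_n$. If $\mathbb P_\gamma(\log\widehat\tau\le\gamma(v+1))\ge1/2$ for some $\gamma$, then*
$$\sup_{\mathcal H(\rho,s)}\mathbb P\bigl(\widehat{\mathcal V}\ge c\,R_n(v)\bigr)\ge1/3 .$$
*When $\rho>2s$, statement (ii) remains true if the rule may fit any generalized Pareto distribution above $\widehat\tau$.*

*Proof.* Deferred to Section 6.2. □

**Theorem 3.2.** *Let $\rho>0$, $s\ge0$ and $\alpha\in(0,1)$. There is $C$ such that, for all large $n$ and every $0\le v\le v_n$, some rule depending on $v$, $\alpha$ and the parameters of the class satisfies*
$$\inf_\gamma\mathbb P_\gamma\bigl(\log\widehat\tau\le\gamma(v+1)\bigr)\ge1-\alpha,\qquad \sup_{\mathcal H(\rho,s)}\mathbb P\bigl(\widehat{\mathcal K}>CR_n(v)^2\bigr)\le\alpha .$$

*Proof.* Deferred to Section 6.3. □

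When $\rho\le2s$, we have $R_n(v)=\varepsilon_n$ and a low threshold costs nothing. When $\rho>2s$,
$$R_n(v)^{1+2s\nu}=n^{-2s}e^{-(\rho-2s)v}. \tag{3.2}$$
For rules that select a bounded threshold on Pareto data, the optimal rate is therefore
$$R_n(0)=n^{-\rho_*/(1+\nu\rho_*)},\qquad \rho_*=\min(\rho,2s).$$

**3.2. Time varying Hall model.** For $s=0$, formula (3.1) reads $R_n(v)=e^{-\rho v}$. This is the approximation error that the Hall condition guarantees before any data are seen. In the worst case over the Hall model of DGPT, testing therefore improves on this a priori bound by at most a constant factor. In particular, a rule that selects a bounded threshold on Pareto data cannot be uniformly consistent at its own threshold.

## 4. AUTOMATIC SELECTION OF THE THRESHOLD

**4.1. A multiscale $\chi^2$ procedure.** The parameters are an integer $B\ge1$, a lowest level $v\ge0$ and two critical values $D_1,D_2$. Put
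$$N=n/B,\qquad \sigma_j=(e^j/N)^{1/\nu},\qquad h_j=\sigma_j^{1/\beta},\qquad J=\max\{j\in\mathbb N:\sigma_j\le1/\log n\}.$$
Split the indices into $I_0,\dots,I_{2B}$ by their residue modulo $2B+1$. Undefined statistics are set to 1, and estimates of $\gamma_t$ are projected onto $[\gamma_{\min},\gamma_{\max}]$.

Let $S_m\subset L^2(0,1)$ consist of the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each of $m$ equal bins. Let $\varphi_m$ be the vector formed by an orthonormal basis of the orthogonal complement of the constants in $S_m$.

**Step 1.** Let $\widehat S$ be the empirical survival function of the $Y_i$ with $i\in I_0$ and $|t_i-t|\le n^{-1/2}$. With $y=\sqrt{\log n}$, set
$$\widetilde\gamma=\frac{y}{\log(\widehat S(y)/\widehat S(2y))},\qquad u_j=j\widetilde\gamma,\qquad E^b_{j,l}=\{i\in I_b:\ |t_i-t|\le h_l,\ Y_i>u_j\}.$$

**Step 2.** For $1\le b\le B$, let $\widehat\theta_j^{\,b}$ be the mean of $Y_i-u_j$ over $E^b_{j,j}$. Let $\widehat\theta_j$ be the median over $b$. Set $\widehat\theta=\widehat\theta_j$ for the smallest $j\ge0$ such that $|\widehat\theta_j-\widehat\theta_l|\le2D_1\sigma_l$ for all $j\le l\le J$.

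**Step 3.** For $0\le j\le l\le J$ and $B<b\le2B$, put $m=\lceil e^{2(l-j)}\rceil$, $k=|E^b_{j,l}|$ and $V_i=\exp(-(Y_i-u_j)/\widehat\theta)$. Compute
$$T^b_{j,l}=\Bigg(\frac1{k(k-1)}\sum_{i\ne i'\in E^b_{j,l}}\langle\varphi_m(V_i),\varphi_m(V_{i'})\rangle\Bigg)_+^{1/2},$$
and let $T_{j,l}$ be the median over $b$.

**Step 4.** Accept $j$ if $T_{j,l}\le D_2\sigma_l$ for all $j\le l\le J$. Let $\widehat j$ be the smallest accepted $j\ge\lfloor v\rfloor$, or $J$ if there is none. Return $\widehat\tau=\exp(u_{\widehat j})$ and $\widehat\theta$.

Each threshold is thus tested on several time windows, with wider windows used to detect finer oscillations of the density.

**4.2. Rates of convergence at the selected threshold.**

**Theorem 4.1.** *Let $s\ge0$ and $7\log\log n\le B\le\log n$. There are $D_1,D_2$, depending only on $A,L,\beta,s,\gamma_{\min},\gamma_{\max}$, with the following property. For every $\rho>0$ such that $v=v(n)\le v_N$ for large $n$, there is $C$ for which*
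$$\inf_{\mathcal H(\rho,s)}\mathbb P\Bigl(\widehat\tau\le C\tau_N\ \text{ and }\ \widehat{\mathcal K}\le CR_N(v)^2\Bigr)\to1 .$$
*Under the same condition, $\inf_\gamma\mathbb P_\gamma(\log\widehat\tau\le\gamma(v+1))\to1$.*

*Proof.* Deferred to Section 6.3. □

Take $v=0$ and $B=\lceil7\log\log n\rceil$. Then a single rule satisfies, for every $\rho\le2s$,
$$\mathcal K\bigl(F_{t,\widehat\tau},G_{\widehat\tau,\widehat\theta}\bigr)=O_{\mathbb P}\Bigg(\Big(\frac{\log\log n}{n}\Big)^{\frac{2\beta}{1+\beta(2+1/\rho)}}\Bigg).$$
On these classes, this is the bound of DGPT moved to the selected threshold. It has $\log\log n$ in place of $\log n$ and needs no bandwidth depending on $\rho$.

Let $0<\rho_0<\rho_1<\infty$. Say that a sequence of rules *validates on $[\rho_0,\rho_1]$* if, for each $\rho$ in this interval, there is $a>0$ such that
$$\inf_{\mathcal H(\rho,s)}\mathbb P\bigl(\widehat\tau\le\tau_n\log^an\ \text{ and }\ \widehat{\mathcal K}\le\varepsilon_n^2\log^an\bigr)\to1 .$$

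**Theorem 4.2.** *A sequence of rules validating on $[\rho_0,\rho_1]$ exists if and only if $\rho_1\le2s$.*

*Proof.* Sufficiency follows from Theorem 4.1. Suppose that $\rho_1>2s$ and choose $\max(\rho_0,2s)<\rho<\rho_1$. Pareto laws belong to $\mathcal H(\rho_1,s)$, so a validating rule satisfies the hypothesis of Theorem 3.1(ii) with
$$v=\frac{\log n}{1+\nu\rho_1}+O(\log\log n).$$
For the class $\mathcal H(\rho,s)$, the difference $v_n-v$ is then at least a positive multiple of $\log n$. By (3.1), $R_n(v)/\varepsilon_n$ is at least a positive power of $n$, which contradicts validation at $\rho$. □

**4.3. The MLMP procedure.** Let $K$ be a continuous symmetric kernel with support $[-1,1]$ and $0\le K\le1$, and let $h\le1/2$. Order the $M$ values $Y_i$ with $|t_i-t|\le h$ as $Y_{(1)}>\dots>Y_{(M)}$. Let $W_{(1)},\dots,W_{(M)}$ be the corresponding weights $K((t_i-t)/h)$. Put
$$n_k=\sum_{i<k}W_{(i)},\qquad H_k=\frac1{n_k}\sum_{i<k}W_{(i)}(Y_{(i)}-Y_{(k)}),\qquad H_{k,l}=\frac{n_kH_k-n_lH_l}{n_k-n_l}.$$
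With $\mathcal K(x,y)=x/y-1-\log(x/y)$, the test statistic of DGPT is
$$LR_{k,l}=(n_k-n_l)\mathcal K(H_{k,l},H_k)+n_l\mathcal K(H_l,H_k).$$

Given $\delta',\delta''\in(0,1/2)$, call $l$ admissible for $k$ if $\delta'(k-1)\le l-1\le(1-\delta'')(k-1)$. MLMP increases $k$ along a grid until some admissible $LR_{k,l}$ exceeds $c^*\log n$ or the grid ends. It then returns $\log\widehat\tau=Y_{(\widehat l)}$, where $\widehat l$ is admissible for the final value $\widehat k$.

We allow any grid whose last point is at least $M/3$, and any admissible choice of $\widehat l$. We assume that $c^*>0$ is calibrated as in Theorem 4.1 of DGPT, so that on Pareto data the probability of any rejection tends to zero.

**Theorem 4.3.** *Let $\rho>0$ and $s\ge0$. There is a family in $\mathcal H(\rho,s)$, constant in time, independent of $n$ and with an infinitely differentiable density, on which the following holds. Whenever $nh\to\infty$, the MLMP threshold satisfies, with probability tending to one,*
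$$\inf_{\theta>0}\mathrm{TV}\bigl(F_{t,\widehat\tau},G_{\widehat\tau,\theta}\bigr)\ge(nh)^{-\frac{s}{2s+2}-o(1)} .$$

*Proof.* Deferred to Section 6.4. □

For the bandwidth of DGPT, $\varepsilon_n=(nh)^{-\rho/(2\rho+1)+o(1)}$. The lower bound exceeds this by a power of $n$ exactly when $s<2\rho$. For $s=0$, the error is larger than every negative power of $n$.

As an example, take $\beta=1$, $\rho=2$ and $s=1$. The procedure of Section 4.1 has total variation error at most $n^{-2/7+o(1)}$. On the distribution of Theorem 4.3, the error of MLMP is at least $n^{-5/28-o(1)}$.

## 5. CONCLUDING REMARKS

*Model validity:* Theorem 4.3 is compatible with Theorem 4.4 of DGPT, because the misfit lies between $\widehat\tau$ and $\tau_n$. It shows that their bound cannot be transferred to the selected threshold. Theorem 4.2 shows when another procedure can do better.

*The loss:* our lower bounds use oscillating densities. They concern total variation and Kullback-Leibler divergence. They do not imply the same limits for a single tail probability or quantile.

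*Adaptation:* the trade-off for known $\rho$ is sharp up to constants. We do not claim that the $\log\log n$ in Theorem 4.1 is necessary, although Carpentier and Kim (2015) prove such a cost for the tail index. The procedure uses the other parameters of the class, and we have not studied its numerical calibration.

## 6. SUPPLEMENTARY MATERIALS

Throughout, $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$, on $v$ or on the member of the class.

**6.1. Auxiliary results.** Fix $\psi\in C^\infty(\mathbb R)$ supported in $[1/4,3/4]$, with $\int\psi=0$ and $\psi=1$ on $[3/8,1/2]$. Divide $[j,j+1]$ into $m$ equal bins. For a bin $I$ with left endpoint $y_I$, put
$$\psi_I(y)=e^{y-y_I}\psi\bigl(m(y-y_I)\bigr).$$
For any signs $\xi_I$, we have
$$\int\psi_Ie^{-y}dy=0,\qquad \pi_I:=\int\psi_I^2e^{-y}dy\le\frac{Ce^{-j}}m,\qquad \Big\|\sum_I\xi_I\psi_I\Big\|_{s,y}\le Cm^s. \tag{6.1}$$

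**Lemma 6.1.** *Let $\log X$ have density $e^{-y}(1+g(y))$, where $|g|\le1/2$ and $g=\eta\sum_I\xi_I\psi_I$ on $[j,j+1]$ for some $\eta>0$. Let $0\le u\le j$. Then the law of $X$ given $X>e^u$ is at total variation distance at least $c\,\eta\, e^{u-j}$ from every $G_{e^u,\theta}$. If $m\ge4$, the same holds for every law whose density ratio to $G_{e^u,1}$ is monotone on each of at most three intervals covering $[e^u,\infty)$.*

*Proof.* The conditional density of $\log X$ is $e^{u-y}(1+g(y))/Z$, with $Z\le3/2$. Write the competing density as $e^{u-y}(1+f(y))/Z$. For a Pareto law, $f$ is monotone. In the second case, it is monotone on at least half of the bins.

In such a bin, take the points $y_1,y_2,y_3$ at relative positions $x$, $3/8+x$ and $3/4+x$, where $0<x<1/8$. Then $g(y_1)=g(y_3)=0$ and $|g(y_2)|\ge\eta$. Monotonicity gives $|f(y_2)|\le|f(y_1)|+|f(y_3)|$, so that
$$\eta\le\sum_{i=1}^3|g(y_i)-f(y_i)|.$$
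Integrating over $x$ and summing over these bins gives $\int_j^{j+1}|g-f|\ge\eta/16$. The claim follows because $e^{u-y}\ge e^{u-j-1}$ on $[j,j+1]$. □

The remaining lemmas concern Section 4.1, with $1\le B\le\log n$. Set $j^*=\lceil v_N\rceil$. Then $j^*\le J\le\log n$, and
$$e^{-\rho j^*}\le\varepsilon_N\le\sigma_{j^*}\le e\,\varepsilon_N,\qquad Nh_le^{-j}=e^{l-j}\sigma_l^{-2}. \tag{6.2}$$

**Lemma 6.2.** *Uniformly over $\mathcal H(\rho,s)$, $\ \mathbb P(|\widetilde\gamma-\gamma_t|\le\log^{-2}n)\to1$.*

*Proof.* Let $\bar c$ be the average of the $c_{t_i}$ used in Step 1. By H1 and (2.2), for $z\in\{y,2y\}$,
$$\mathbb E\widehat S(z)=\bar c\,e^{-z/\gamma_t}\bigl(1+O(e^{-\rho y/\gamma_{\max}}+yn^{-\beta/2})\bigr).$$
At least $c\sqrt n/\log n$ observations are used. By Chebyshev's inequality, both deviations $|\widehat S(z)-\mathbb E\widehat S(z)|$ are at most $n^{-1/8}$ with probability tending to one. Since $e^{2y/\gamma_{\min}}=n^{o(1)}$, on this event
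$$\log\bigl(\widehat S(y)/\widehat S(2y)\bigr)=y/\gamma_t+o(\log^{-2}n).\qquad\square$$

**Lemma 6.3.** *Let $u\ge0$, $|\theta-\gamma_t|\le1/\log n$ and $|t'-t|^\beta\le1/\log n$. Let $w_{t'}$ be the density under $F_{t'}$ of $\exp(-(Y-u)/\theta)$ given $Y>u$. Put $s_*=\min(s,\rho/2)$. Then:*

*(a) $\int f^2w_{t'}\le C\|f\|_2^2$ for all $f\in S_m$ and $m\le2n^2$;*

*(b) $\|w_{t'}-w_t\|_2\le C|t'-t|^\beta$;*

*(c) $\|w_t-1\|_2\le C\bigl(\sup_{y\ge u}|g_t(y)|+|\theta-\gamma_t|\bigr)$;*

*(d) $\inf_{f\in S_m}\|w_t-f\|_2\le C\bigl(e^{-\rho u/\gamma_t}m^{-s_*}+|\theta-\gamma_t|\bigr)$.*

*The constants in (a)–(c) do not depend on $\rho$.*

*Proof.* With $a'=\theta/\gamma_{t'}=1+O(1/\log n)$, we have
$$w_{t'}(x)=a'x^{a'-1}\,\frac{1+g_{t'}(u-\theta\log x)}{Z_{t'}},\qquad 0<x<1,$$
where $Z_{t'}\ge1/2$ and $|Z_{t'}-1|\le\sup_{y\ge u}|g_{t'}(y)|$.

(a) The first bin has mass at most $Cm^{-a'}\le C/m$. On the other bins, $w_{t'}\le Cm^{|a'-1|}\le C$. Every bin therefore has mass at most $C/m$. On each bin, a polynomial $f$ of bounded degree satisfies $\sup f^2\le Cm\int f^2$. Summing over the bins proves (a).

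(b) Iterating H2 gives $w_{t'}=w_te^\phi/\int w_te^\phi$, with $|\phi(x)|\le L|t'-t|^\beta(1-\theta\log x)$. For large $n$,
$$|e^{\phi(x)}-1|\le C|t'-t|^\beta x^{-1/8},\qquad w_t(x)\le Cx^{-1/8}.$$
Thus $\int w_te^\phi=1+O(|t'-t|^\beta)$ and $|w_{t'}(x)-w_t(x)|\le C|t'-t|^\beta x^{-1/4}$. This bound is square integrable.

(c) Put $a=\theta/\gamma_t$ and $\Gamma(x)=g_t(u-\theta\log x)$. Since $\|ax^{a-1}-1\|_2^2=(a-1)^2/(2a-1)$,
$$\|w_t-(1+\Gamma)/Z_t\|_2\le C|\theta-\gamma_t|. \tag{6.3}$$
Also $|(1+\Gamma)/Z_t-1|\le4\sup_{y\ge u}|g_t(y)|$.

(d) By (6.3), it suffices to approximate $\Gamma$. Put $\lambda=e^{-\rho u/\gamma_t}$, and note that $\rho a\ge s_*$. By H1, $|\Gamma(x)|\le A\lambda x^{\rho a}$. This settles the case $s=0$. For $s>0$, it shows that zero approximates $\Gamma$ on the first bin with error at most $A\lambda m^{-s_*}$.

Consider a bin with left endpoint $x_0\ge1/m$. By H1 and the chain rule, $z\mapsto\Gamma(x_0z)$ has Hölder norm of order $s_*$ at most $C\lambda x_0^{\rho a}$ on $[1,1+1/(mx_0)]\subset[1,2]$. Its Taylor polynomial therefore has error at most $C\lambda x_0^{\rho a}(mx_0)^{-s_*}\le C\lambda m^{-s_*}$. □

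Write $w^{(j)}$ for $w_t$ with $u=u_j$ and $\theta=\widehat\theta$. Let $\Pi_m$ be the orthogonal projection onto $S_m$.

**Lemma 6.4.** *There is $D_1$, independent of $\rho$, such that the following statements hold on the event of Lemma 6.2.*

*(a) Let $j^*\le j\le J$ and $1\le b\le B$. Conditionally on the data in $I_0$, with probability at least $0.9$,*
$$|\widehat\theta^{\,b}_j-\gamma_t|\le D_1\sigma_j.$$
*Under $\mathbb P_\gamma$, this holds for all $0\le j\le J$.*

*(b) Let $j\le l\le J$, $B<b\le2B$ and $m=\lceil e^{2(l-j)}\rceil$. Suppose that $|\widehat\theta-\gamma_t|\le1/\log n$. Conditionally on the data in $I_0,\dots,I_B$, with probability at least $0.9$,*
$$\bigl|T^b_{j,l}-\|\Pi_mw^{(j)}-1\|_2\bigr|\le D_1\sigma_l .$$

*Proof.* For $|t_i-t|\le h_l$, we have $u_j/\gamma_{t_i}=j(1+O(1/\log n))$. Hence $\mathbb P(Y_i>u_j)\ge ce^{-j}$. By (6.2), $k=|E^b_{j,l}|$ has mean at least $ce^{l-j}\sigma_l^{-2}$, which tends to infinity. Its variance is at most its mean. So, with probability at least $0.95$,
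$$k\ge c\,e^{l-j}\sigma_l^{-2}. \tag{6.4}$$
Condition further on a set $E^b_{j,l}$ satisfying (6.4). The excesses remain independent.

(a) Each excess has bounded variance and mean $\gamma_{t_i}+O(\sup_{y\ge u_j}|g_{t_i}(y)|)$. For $j\ge j^*$ we have $e^{-\rho j}\le\sigma_j$, and therefore
$$\sup_{y\ge u_j}|g_{t_i}(y)|\le A\sigma_j^{1-C/\log n}\le C\sigma_j. \tag{6.5}$$
The last constant is independent of $\rho$ because $\sigma_j\ge1/n$. The same bound holds for $g_t$. Under $\mathbb P_\gamma$, the left side vanishes for every $j$. Finally, $|\gamma_{t_i}-\gamma_t|\le C\sigma_j$ by (2.2). Chebyshev's inequality and (6.4) prove (a).

(b) Put $\mu_i=\mathbb E\varphi_m(V_i)$, $\zeta_i=\varphi_m(V_i)-\mu_i$ and $\mu=\int\varphi_mw^{(j)}$. Then $\|\mu\|=\|\Pi_mw^{(j)}-1\|_2$. By Lemma 6.3(a,b), $\|\mu_i-\mu\|\le C\sigma_l$, and the covariance matrix $\Sigma_i$ of $\zeta_i$ has operator norm at most $C$. In particular,
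$$\mathbb E\langle\zeta_i,\zeta_{i'}\rangle^2=\operatorname{tr}(\Sigma_i\Sigma_{i'})\le Cm\qquad(i\ne i').$$
Let $U$ be the average inside the parentheses in Step 3. Splitting it into constant, linear and bilinear terms in the $\zeta_i$, and using (6.4), gives
$$|\mathbb EU-\|\mu\|^2|\le C\sigma_l(\|\mu\|+\sigma_l),$$
$$\operatorname{Var}U\le C\frac{(\|\mu\|+\sigma_l)^2}{k}+C\frac m{k^2}\le C\sigma_l^2(\|\mu\|+\sigma_l)^2 .$$
With probability at least $0.95$, we thus have $|U_+-\|\mu\|^2|\le C\sigma_l(\|\mu\|+\sigma_l)$. If $\|\mu\|\ge\sigma_l$, divide by $\sqrt{U_+}+\|\mu\|$. Otherwise, use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. In both cases $|\sqrt{U_+}-\|\mu\||\le C\sigma_l$. □

**6.2. Proof of Theorem 3.1.** Multiplying all $Y_i$ by $\gamma\in[\gamma_{\min},\gamma_{\max}]$ multiplies the indices by $\gamma$. It changes the constants in H1 and H2 by bounded factors and preserves total variation. We therefore construct families with index equal or close to 1, and with arbitrarily small constants in H1 and H2. They are then rescaled by the given $\gamma$ in (ii), and by $\gamma_{\max}$ in (i).

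Let $\kappa>0$ be a small constant. For a bandwidth $h\geq 1/n$, put $a(t')=(1-|t'-t|/h)_+$. Then
$$|a(t')-a(t'')|\le h^{-\beta}|t'-t''|^\beta,\qquad \sum_ia(t_i)^2\le3nh. \tag{6.6}$$

*Part (ii) when $\rho>2s$.* Put $R=R_n(v)$ and $h=R^{1/\beta}$. By (3.1), $\varepsilon_n\le R\le e^{-\rho v}$. For each $0\le j\le\lceil v\rceil+1$, divide $[j,j+1]$ into $m_j$ bins, where
$$m_j=4\bigl\lceil(e^{-\rho j}/R)^{1/s}\bigr\rceil\quad\text{if }s>0,\qquad m_j=4n^2\quad\text{if }s=0.$$
Summing over all these bins, define
$$p^\xi_{t'}(y)=e^{-y}\Bigl(1+\kappa R\,a(t')\sum_I\xi_I\psi_I(y)\Bigr).$$
By (6.1), these are densities for small $\kappa$. Since $Rm_j^s\le Ce^{-\rho j}$, they satisfy H1 with constant $C\kappa$. By (6.6), they satisfy H2 with constant $C\kappa$.

Let $\overline{\mathbb P}$ be the average of the laws of the sample over independent uniform signs. Let $\xi'$ be an independent copy of $\xi$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, we obtain
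$$1+\chi^2(\overline{\mathbb P},\mathbb P_1)=\mathbb E\prod_i\Bigl(1+\kappa^2R^2a(t_i)^2\sum_I\xi_I\xi'_I\pi_I\Bigr)\le\exp\Bigl(C\kappa^4n^2h^2R^4\sum_j\frac{e^{-2j}}{m_j}\Bigr).$$
For $s=0$, the exponent is at most $C\kappa^4$. For $s>0$, the condition $\rho>2s$ gives
$$\sum_j\frac{e^{-2j}}{m_j}\le R^{1/s}\sum_{j\le\lceil v\rceil+1}e^{(\rho/s-2)j}\le CR^{1/s}e^{(\rho/s-2)v}.$$
By (3.2), the exponent is then at most
$$C\kappa^4\bigl(n^{2s}R^{1+2s\nu}e^{(\rho-2s)v}\bigr)^{1/s}=C\kappa^4 .$$

For small $\kappa$, it follows that $\mathrm{TV}(\overline{\mathbb P},\mathbb P_1)\le1/6$. Hence, for some $\xi$, the event $\{\log\widehat\tau\le v+1\}$ has probability at least $1/3$. On this event, Lemma 6.1 with $u=\log\widehat\tau$ and $j=\lceil u\rceil$ gives $\widehat{\mathcal V}\ge c\kappa R$.

Now consider the ratio of a generalized Pareto density to a Pareto density. Inside the support, its logarithmic derivative has an affine numerator and a positive denominator, so it changes sign at most once. Beyond a finite endpoint, the ratio is zero. The ratio is thus monotone on at most three intervals, a property unaffected by rescaling $Y$. The second part of Lemma 6.1 gives the last assertion of the theorem.

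*Part (i).* We localize in time a two-point construction of the type used by Hall and Welsh (1984), and add bumps that exclude low thresholds. Put $\eta=\kappa\varepsilon_n$, $h=\varepsilon_n^{1/\beta}$ and $\bar v=\lceil v_n\rceil$. Let $g^0=\eta\sum_I\psi_I$, with one bin on each $[j,j+1]$ for $0\le j\le\bar v+1$. The constant family $p^0=e^{-y}(1+g^0)$ satisfies H2, and H1 with constant $C\kappa$.

Choose a smooth function $\omega$ with $0\le\omega'\le1$, such that $\omega(z)=0$ for $z\le0$ and $\omega(z)=z-1/2$ for $z\ge1$. Define
$$p^1_{t'}(y)\ \propto\ p^0(y)\exp\bigl(-\eta\,a(t')\,\omega(y-\bar v)\bigr).$$
This family has $1/\gamma_{t'}=1+\eta a(t')$. With $z=y-\bar v$, its remainder is given by
$$1+g^1_{t'}(y)=(1+g^0(y))\exp\bigl(-\eta\,a(t')\,[\omega(z)-z+1/2]\bigr).$$
The remainder vanishes for $y\ge\bar v+2$. For smaller $y$, since $\eta\bar v\to0$,
$$\|g^1_{t'}\|_{s,y}\le C\eta(\bar v+3-y)\le C\kappa e^{-\rho y/\gamma_{t'}} .$$
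This is H1. Condition H2 with constant $\kappa$ follows from (6.6) and $\omega'\le1$.

The normalizing constant of $p^1_{t'}$ tends to one, so
$$\chi^2(p^1_{t'},p^0)\le C\eta^2a(t')^2\int\omega(y-\bar v)^2p^0(y)\,dy\le C\eta^2a(t')^2e^{-\bar v}.$$
The sum over the design is at most $C\kappa^2n\varepsilon_n^{\nu+1/\rho}=C\kappa^2$. For small $\kappa$, the two laws of the sample are within $1/3$ in total variation.

Consider any threshold $e^u$. If $u\le\bar v+1$, Lemma 6.1 places the excess law of $p^0$ at distance at least $c\eta$ from every Pareto law. If $u>\bar v+1$, the ratio of the two excess densities at time $t$ is $\Lambda e^{-\eta(y-u)}$ for some $\Lambda>0$. Their distance is then at least
$$c\inf_{\Lambda>0}\int_0^1|\Lambda e^{-\eta z}-1|\,dz\ge c\eta .$$
Thus no pair $(\tau,\theta)$ has loss below $c\eta/2$ under both families. Under one of them, this loss is reached with probability at least $(1-1/3)/2=1/3$. This proves (i), and also (ii) when $\rho\le2s$. □

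**6.3. Proofs of Theorems 4.1 and 3.2.** The groups of observations are independent. By Hoeffding's inequality, each bound in Lemma 6.4 fails for the corresponding median with conditional probability at most $e^{-0.32B}$.

*Theorem 4.1.* There are $O(\log^2n)$ medians, and $B\ge7\log\log n$. With probability tending to one, the event of Lemma 6.2 occurs and $|\widehat\theta_j-\gamma_t|\le D_1\sigma_j$ for all $j^*\le j\le J$. Then $j^*$ satisfies the condition in Step 2. Comparing the selected estimate with $\widehat\theta_{j^*}$ gives
$$|\widehat\theta-\gamma_t|\le3D_1\sigma_{j^*}\le1/\log n. \tag{6.7}$$
Hence, with probability tending to one, the bounds of Lemma 6.4(b) also hold for all the medians $T_{j,l}$. We work on this event.

By Lemma 6.3(c), (6.5) and (6.7),
$$\|w^{(j^*)}-1\|_2\le C_0\sigma_{j^*}, \tag{6.8}$$
where $C_0$ does not depend on $\rho$. With $D_2=C_0+D_1$, the index $j^*$ is accepted. Therefore $\lfloor v\rfloor\le\widehat j\le j^*$. Since $\log\widehat\tau\le\gamma_t(\widehat j+1)$, we obtain $\widehat\tau\le C\tau_N$.

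Under $\mathbb P_\gamma$, the remainder is zero. The same argument then applies with $\lfloor v\rfloor$ in place of $j^*$, and gives $\log\widehat\tau\le\gamma(v+1)$.

It remains to bound the loss. The transformation in Step 3 maps the fitted Pareto law to the uniform law. Since the Kullback-Leibler divergence is at most the $\chi^2$ divergence, $\widehat{\mathcal K}\le\|w^{(\widehat j)}-1\|_2^2$.

For any $j^*\le l\le J$, put $m=\lceil e^{2(l-\widehat j)}\rceil$. Acceptance of $\widehat j$ gives $\|\Pi_mw^{(\widehat j)}-1\|_2\le(D_1+D_2)\sigma_l$. Adding the approximation error from Lemma 6.3(d), and using (6.7), we get
$$\widehat{\mathcal K}^{1/2}\le C\bigl(\sigma_l+e^{-\rho\widehat j-2s_*(l-\widehat j)}\bigr)\le C\bigl(\sigma_l+e^{-(\rho-2s_*)v-2s_*l}\bigr). \tag{6.9}$$
Put $R=R_N(v)$ and choose $l$ as follows.

- If $\rho\le2s$, take $l=j^*$. Since $2s_*=\rho$, both terms are $O(\varepsilon_N)$.
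- If $s=0$, take $l=j^*$. The bound is $O(\varepsilon_N+e^{-\rho v})=O(R)$.
- If $0<2s<\rho$, take $l=\lceil\log(NR^\nu)\rceil$, so that $\sigma_l\asymp R$. The inequalities $\varepsilon_N\le R\le N^{-2s/(1+2s\nu)}$ give $j^*\le l\le J$. By (3.2), the second term is at most $e^{-(\rho-2s)v}N^{-2s}R^{-2s\nu}=R$.

In every case, $\widehat{\mathcal K}\le CR^2$. □

*Theorem 3.2.* Choose a constant $B$ with $2e^{-0.32B}\le\alpha/2$. Replace $v$ by $\min(v,v_N)$. Then $R_N(v)$ has the same order as the original $R_n(v)$.

Choose $l$ as above and put $j_0=\lfloor v\rfloor$. Modify the procedure by setting $\widehat\theta=\widehat\theta_{j^*}$. Take $\widehat j=j_0$ if $T_{j_0,l}\le D_2\sigma_l$, and $\widehat j=j^*$ otherwise. Only two medians are used, so the required bounds hold with probability at least $1-\alpha$ for large $n$.

If the test accepts, (6.9) applies. If it rejects, (6.8) applies. Either way $\widehat{\mathcal K}\le CR_N(v)^2$. Under $\mathbb P_\gamma$, Lemma 6.3(c) gives $\|w^{(j_0)}-1\|_2\le C_0\sigma_{j^*}\le C_0\sigma_l$. The test therefore accepts, and $\log\widehat\tau\le\gamma(v+1)$. □

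**6.4. Proof of Theorem 4.3.** The statistics $LR_{k,l}$ are invariant under rescaling of the $Y_i$, so we again take the index equal to 1.

*Construction.* Fix an integer $q$ with $e^{q-1}>4/\delta'$. For $r\ge1$, divide $[qr,qr+1]$ into $m_r=2^{r^2}$ bins. On this interval, set
$$g=\eta_r\sum_I\psi_I,\qquad \eta_r=\kappa e^{-\rho qr}m_r^{-s},$$
and set $g=0$ elsewhere. For small $\kappa$, the density $p=e^{-y}(1+g)$ is infinitely differentiable and defines a constant family in $\mathcal H(\rho,s)$.

Recall that $M\asymp nh$. From now on, let $r$ be the smallest integer with $m_r^{s+1}\ge\sqrt M$. Then $r\to\infty$, $r=O(\sqrt{\log M})$, and
$$e^{-qr}\eta_r=M^{-\frac s{2s+2}-o(1)}.$$
By Lemma 6.1, it suffices to show that $\mathbb P(\log\widehat\tau\le qr)\to1$.

*Coupling.* Put $y_0=q(r-1)+1$, $\lambda=\rho/(1+2\rho)$ and $y_1=\lceil(1-\lambda)\log M\rceil$. Setting $g$ to zero above $y_1$ produces a density whose $\chi^2$ divergence from $p$ is at most
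$$Ce^{-(1+2\rho)y_1}\le CM^{-1-\rho}.$$
The laws of the $M$ observations therefore differ by $o(1)$ in total variation. We may compute the probability under this truncated density.

Write $Y_i=Q(Y_i^0)$, where the $Y_i^0$ are standard exponential and $Q$ is the increasing quantile transformation. By (6.1), $Q$ fixes every bin endpoint and is the identity outside the bins, in particular above $y_1$. On $[qr',qr'+1]$, the two distribution functions differ by at most $C\eta_{r'}e^{-qr'}/m_{r'}$, and the densities are at least $ce^{-qr'}$. Hence
$$\sup_{y\ge y_0}|Q(y)-y|\le Cm_r^{-s-1}\le CM^{-1/2}. \tag{6.10}$$
The two samples have the same ranks, and thus the same $n_k$. We write $H^0_k$ for the statistic $H_k$ computed from the exponential sample.

*Bounds for the exponential sample.* With probability tending to one, for all $k\ge M^{\lambda/2}$ and all admissible $l$,
$$k\asymp Me^{-Y^0_{(k)}},\qquad n_k\asymp k,\qquad n_k-n_l\asymp k. \tag{6.11}$$
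The first relation follows from binomial Chernoff bounds. For the other two, the weights in rank order form a uniform random permutation of numbers in $[0,1]$ whose mean is bounded away from zero. By Hoeffding's (1963) inequality for sampling without replacement, a sum of $i$ of them falls below half its mean with probability at most $e^{-ci}$. A union bound over at most $M^2$ pairs gives (6.11).

Define
$$U(u)=\sum_iK\Big(\frac{t_i-t}h\Big)\bigl[(Y_i^0-u)_+-1_{\{Y_i^0>u\}}\bigr],$$
so that $H_k^0-1=U(Y^0_{(k)})/n_k$. Each process $1_{\{Y_i^0\le u\}}-\min(Y_i^0,u)$ is a martingale in $u$. Hence $(U(u)-U(a))_{u\ge a}$ is a martingale with terminal value $-U(a)$.

The summands of $U(a)$ are independent and centered, with second and fourth moments at most $Ce^{-a}$. For integers $0\le a\le\log M$, Doob's inequality gives
$$\mathbb E\sup_{u\ge a}U(u)^4\le C\,\mathbb EU(a)^4\le C(Me^{-a})^2 .$$
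Dividing by $(Me^{-a})^2$, summing over $a$ and using (6.11), we find
$$\max_{k\ge M^{\lambda/2}}\sqrt k\,|H_k^0-1|=O_{\mathbb P}\bigl((\log M)^{1/4}\bigr). \tag{6.12}$$

*No rejection above $y_0$.* If $Y_{(k)}\ge y_1$, all the statistics $LR_{k,l}$ equal those of the exponential sample. By the calibration of $c^*$, none of them rejects, with probability tending to one.

Now consider the indices with $y_0\le Y_{(k)}<y_1$. With probability tending to one, they all satisfy $k\ge cM^\lambda$, and their admissible $l$ exceed $M^{\lambda/2}$. By (6.10), $H_k$ and $H_l$ differ from $H_k^0$ and $H_l^0$ by at most $CM^{-1/2}$.

By (6.11) and (6.12), the quantities $H_k$, $H_l$ and $H_{k,l}$ are then uniformly within $O_{\mathbb P}((\log M)^{1/4})k^{-1/2}$ of 1. Since $\mathcal K(x,y)\le C(x-y)^2$ near $(1,1)$, the largest of these $LR_{k,l}$ is $O_{\mathbb P}(\sqrt{\log M})$. It is below $c^*\log n$ with probability tending to one.

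*Conclusion.* With probability tending to one, either $Y_{(\widehat k)}<y_0$ or $\widehat k\ge M/3$. Moreover, $y_0\to\infty$ and $Me^{-qr}\to\infty$. By the law of large numbers, with probability tending to one, $\widehat k-1\ge Me^{-y_0}/2$ and at most $2Me^{-qr}$ of the $M$ values $Y_i$ exceed $qr$. On this event, admissibility and the choice of $q$ give
$$\widehat l-1\ge\frac{\delta'}2Me^{-y_0}=\frac{\delta'}2e^{q-1}Me^{-qr}>2Me^{-qr}.$$
Therefore $\log\widehat\tau=Y_{(\widehat l)}\le qr$, as required. □
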